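# Shrunken-Level Quantile Gradients: What the Distorted Policy of Quantile Constrained Reinforcement Learning Computes

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Constrained Policy Optimization (QCPO) approximates the $u$-quantile of the cumulative cost by the expected cost of a distorted policy, which reweights every transition by a density ratio taken at the fixed level $u$. This paper asks which quantile the distorted policy really computes. For a uniformly ergodic chain with bounded costs, a Cramér condition and a long horizon $H=1/(1-\gamma)$, the answer is the quantile of level $\Phi(2\Phi^{-1}(u))$: the risk premium is counted twice. We then show that the same construction becomes accurate at suitably lower levels. For outage probability $\epsilon_0$, an average over $n$ fixed levels gives the quantile and its policy gradient with error $O(1+H(C\log(1/\epsilon_0)/H)^n)$, and it never tracks the accumulated cost. One level gives horizon-free error for fixed $\epsilon_0$, and $\lceil\log_2H\rceil$ levels do so down to $\epsilon_0=e^{-\Omega(H)}$. The rate is sharp for every fixed $n$. Finally, no forward-looking advantage averaged over the on-policy state distribution can have gradient error $o(\sqrt H)$.

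## 1 Introduction

Constrained reinforcement learning (RL) with an outage constraint requires the cumulative cost $X(s_0)=\sum_t\gamma^tc(s_t,a_t)$ to exceed a threshold with probability at most $\epsilon_0$. Writing $q_u(s)$ for the $u$-quantile of $X(s)$, the problem is

$$\text{Maximize }\ \mathbb E_\pi\Big[\sum_t\gamma^tr(s_t,a_t)\Big]\quad\text{subject to }\ q_u(s_0)\le d_{th},\qquad u=1-\epsilon_0.\tag{QuantCP}$$

A quantile is not an expected sum, so the policy gradient theorem does not apply to it. To get around this, Jung et al. [1] introduced the weight

$$\mu_u(s,a,s')=\frac{p_{s'}\big((q_u(s)-c(s,a))/\gamma\big)}{\gamma\,p_s(q_u(s))},\tag{1}$$

where $p_s$ is the density of $X(s)$. Reweighting every transition by $\mu_u$ gives a Markov chain, the *distorted chain*. Under deterministic dynamics it is generated by their distorted policy $\tilde\pi_u=\pi\mu_u$. They approximate $q_u=q_u(s_0)$ by the expected cumulative cost $J_u$ of this chain, with an error bound that depends on an assumed smoothness parameter.

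A small example shows that the error can be large. Take one state and independent Gaussian costs, and let $\bar q=\mathbb EX(s_0)$. The distorted chain draws every cost from the law of the first cost given $X(s_0)=q_u$. Linear regression then gives

$$J_u-\bar q=(1+\gamma)(q_u-\bar q).\tag{2}$$

For $\gamma=0.99$ and $u=0.9$, the value $J_u$ is the $0.9946$-quantile. It is about as far from the target as the plain mean is.

We therefore ask: **what does the distorted chain compute, and can chains with fixed levels recover the true quantile and its gradient?** We show that the doubling in (2) is a general law (Theorem 1). We then obtain a state-based policy gradient theorem for the quantile, accurate far into the tail (Theorem 2), and show that its dependence on the number of levels is optimal (Theorem 3). Last, we show that changing the advantage of QCPO without changing its state distribution cannot achieve this (Theorem 4).

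## 2 Background and Related Works

**Setting.** The state and action spaces are standard Borel, the cost $c(s,a)$ is bounded, and $\pi$ is a stationary policy. We write $\mathbb E_s$ for expectation over one transition $(s,a,s')$ under $\pi$, $F_s$ for the distribution function of $X(s)$, and $\|\cdot\|$ for the supremum norm and its operator norm. Let $H=1/(1-\gamma)$ and $z_u=\Phi^{-1}(u)$, where $\Phi$ is the standard normal distribution function.

**Quantile gradients.** Exact gradient formulas are available when one uses whole trajectories or adds the accumulated cost to the state [2, 3]. Dynamic programs for quantiles carry a changing level [4], and the recent actor-critic of Luo and Delage [5] updates this level from past rewards. Tangri and Calliess [6] replace the quantile by a two-moment upper bound and also augment the state. Li et al. [7] suggest that bias in the approximation of [1] explains its conservative behavior, and they avoid the approximation by sampling. We know of no earlier work that identifies this bias or removes it with fixed levels.

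| Approach | Tracks accumulated cost | Relation to the quantile |
|---|---|---|
| Trajectory or augmented state [2, 3] | Yes | Exact |
| Cantelli constraint [6] | Yes | Upper bound |
| QCPO [1] | No | Premium doubled; gradient error can be $\Omega(\sqrt H)$ |
| This paper | No | $O(1)$ error in value and gradient |

**Large deviations.** A chain conditioned on an *undiscounted* sum behaves like an exponentially tilted chain, called the driven process [8]. The same chain appears in Borkar's gradient formula for exponential cost [9]. Discounting makes an exponential tilt decay like $\gamma^t$ [10]. Approximations to the law of a discounted sum for small discount rates are developed in [11]. Our proofs use Nagaev's spectral method (see [12]), the saddlepoint method [13], and its version for value-at-risk sensitivities [14]. These tools are classical. What is new is their application to the chain defined by (1), and Theorems 1–4.

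## 3 The Distorted Chain

### 3.1 Motivation: Problem of Freezing the Level

The factor $1+\gamma$ in (2) does not depend on Gaussianity or on a long horizon.

**Proposition 1.** *Consider one state, costs of finite variance and any $\gamma\in(0,1)$, and suppose that $X=X(s_0)$ has a density. Then*

$$\int_0^1(J_u-q_u)(q_u-\bar q)\,du=\gamma\operatorname{Var}X,\qquad\text{and hence}\qquad\int_0^1(J_u-q_u)^2du\ \ge\ \gamma^2\int_0^1(\bar q-q_u)^2du.$$

*Proof.* Let $c_0$ be the first cost. By Bayes' rule, $J_u=H\,\mathbb E[c_0\mid X=q_u]$. Therefore $\int(J_u-\bar q)(q_u-\bar q)\,du=H\operatorname{Var}c_0=(1+\gamma)\operatorname{Var}X$. Subtract $\int(q_u-\bar q)^2du=\operatorname{Var}X$ and apply Cauchy–Schwarz. $\square$

The following heuristic explains the error. Conditioning on $X(s_0)=q_u$ tilts the cost at time $t$ with strength about $\gamma^tk_u$, where

$$k_u=-p_{s_0}'(q_u)/p_{s_0}(q_u)$$

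is the *slope* at level $u$. The distorted chain resets the level at every step, so it always uses the full strength $k_u$. Under the discount weights $(1-\gamma)\gamma^t$, the factor $\gamma^t$ is almost uniform on $[0,1]$. This suggests averaging distorted chains whose slopes are spread uniformly between $0$ and $k_u$.

### 3.2 Theoretical Results

The proofs are in Appendix A. For complex $\zeta$, let $P_\zeta g(s)=\mathbb E_s[e^{\zeta c}g(s')]$ and $P=P_0$.

**Assumption 1 (Uniform ergodicity).** There is a probability measure $\nu$ such that $\sup_{\|g\|\le1}\|P^tg-\nu(g)\|$ tends to zero geometrically.

**Assumption 2 (Cramér condition).** For every $r>0$ there are $m\ge1$ and $\gamma_0<1$ such that

$$\sup\big\{\|P_{i\xi}P_{i\gamma\xi}\cdots P_{i\gamma^{m-1}\xi}\|:\ |\xi|\ge r,\ \gamma_0\le\gamma\le1\big\}<1.$$

For example, both hold for a finite irreducible aperiodic chain in which the cost of one possible transition $s\to s'$ has an absolutely continuous component. We do not need deterministic dynamics or the assumptions of [1].

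Call a level $u$ *admissible* if $z_u^2\le c_0H$. This includes $u=1-\epsilon_0$ for all $e^{-c_0H/2}\le\epsilon_0\le1/2$. All results below hold for $H\ge H_0$. The constants $c_0>0$ and $H_0$, and those in $O(\cdot)$, depend only on the dynamics, the cost and $\pi$. In particular, they do not depend on $\gamma$, $s_0$ or the levels.

For small real $\theta$, the operator $P_\theta$ has a leading eigenvalue $e^{\Lambda(\theta)}$ with a positive eigenfunction $h_\theta$, and $\sigma^2=\Lambda''(0)>0$. The driven process reweights transitions by

$$\mu^\theta(s,a,s')=e^{\theta c(s,a)-\Lambda(\theta)}\,h_\theta(s')/h_\theta(s).$$

We first identify the distorted chain. We also treat the second surrogate of [1], on which QCPO is built:

$$\hat J_u=\mathbb E_\pi\sum_t\gamma^t(c+\tilde c_u),\qquad\tilde c_u=(\mu_u-1)\big(c+\gamma q_u(s')\big).$$

**Theorem 1 (Doubling).** *Under Assumptions 1 and 2, for every admissible $u$, we have $\mu_u=\mu^{k_u}+O(1/H)$ uniformly in $(s,a,s')$, and*

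$$J_u-q_u=H\,\frac{k_u\Lambda'(k_u)-\Lambda(k_u)}{k_u}+O(1).\tag{3}$$

*Moreover, $q_u-\bar q=z_u\sigma\sqrt{H/2}+O(1+z_u^2)$, and both $J_u$ and $\hat J_u$ equal*

$$\bar q+2(q_u-\bar q)+O(1+z_u^2).$$

The fraction in (3) is read as $0$ when $k_u=0$. Its numerator is the relative entropy rate of the driven process with respect to the original one. For fixed $u$, the theorem says that both surrogates equal $q_{\Phi(2z_u)}+O(1)$. This does not contradict the error bounds of [1]. It shows that here those bounds cannot be smaller than the risk premium itself, to leading order.

We now define the quantities to be recovered. For bounded $f(s,a,s')$, put

$$W_u(f)=\mathbb E_\pi\Big[\sum_t\gamma^tf(s_t,a_t,s_{t+1})\ \Big|\ X(s_0)=q_u\Big],$$

using the version that is continuous in the conditioning value. Let $\tilde W_v(f)$ be the unconditional expectation of the same sum under the distorted chain at level $v$. Thus $W_u(c)=q_u$ and $\tilde W_v(c)=J_v$.

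Write $\|\ell\|_1=\sup_s\mathbb E_s|\ell(s,a)|$. A *direction* $\ell$ is given by policies $\pi_\tau=(1+\tau\ell_\tau)\pi$ with $\|\ell_\tau-\ell\|_1\to0$ as $\tau\to0$. For a smooth parameterization, $\ell$ is the score function. Let $\partial_\ell q_u$ be the derivative of the quantile under $\pi_\tau$ at $\tau=0$. Its fixed-level counterpart is

$$A_v(s,a,s')=\frac{v-F_{s'}\big((q_v(s)-c(s,a))/\gamma\big)}{p_s(q_v(s))},\qquad G_v(\ell)=\sum_t\gamma^t\,\tilde P_v^{\,t}g_v(s_0),\quad g_v(s)=\mathbb E_s[\ell A_v],\tag{4}$$

where $\tilde P_v$ is the kernel of the distorted chain. This has the form of the usual policy gradient theorem, with states drawn from the distorted chain and actions drawn from $\pi$.

**Theorem 2 (Fixed-level quantile gradient).** *Let Assumptions 1 and 2 hold, and let $w_j,\alpha_j$ $(1\le j\le n)$ be the Gauss–Legendre nodes and weights on $[0,1]$. For admissible $u$, there are admissible levels $v_j$ with $k_{v_j}=w_jk_u$. For any such levels, any $\|f\|\le1$ and any direction with $\|\ell\|_1\le1$, the derivative $\partial_\ell q_u$ exists, and each of*

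$$q_u-\sum_j\alpha_jJ_{v_j},\qquad W_u(f)-\sum_j\alpha_j\tilde W_{v_j}(f),\qquad\partial_\ell q_u-\sum_j\alpha_jG_{v_j}(\ell)$$

*is*

$$O\Big(1+H\Big(\frac{z_u^2}{2c_0H}\Big)^{n}\Big),\tag{5}$$

*uniformly in $n$, $f$ and $\ell$. In particular, $n=\lceil\log_2H\rceil$ gives error $O(1)$ for all admissible $u$.*

For one level, the slopes need not be computed.

**Corollary 1 (Half-level rule).** *For admissible $u$, let $v=\Phi(z_u/2)$. Then $q_u-J_v$, $W_u(f)-\tilde W_v(f)$ and $\partial_\ell q_u-G_v(\ell)$ are all $O(1+z_u^2)$.*

The quantities being approximated are typically of order $H$, and their risk corrections are of order $z_u\sqrt H$. For fixed $u$, a Gaussian approximation also gives $q_u$ up to $O(1)$. With skewed costs, however, its error grows like $z_u^2$, which is of order $H$ at the end of the admissible range. Theorem 2 keeps the error bounded throughout that range.

No other choice of $n$ levels and averaging weights improves the rate.

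**Theorem 3 (Number of levels).** *There is a one-state problem satisfying Assumptions 1 and 2, with constants $c_n>0$ and $C$, for which the following holds. For all admissible $u,v_1,\dots,v_n$ and all weights $\alpha_j\ge0$ summing to one, some direction with $\|\ell\|\le1$ has*

$$\Big|\partial_\ell q_u-\sum_j\alpha_jG_{v_j}(\ell)\Big|\ \ge\ c_nH\Big(\frac{z_u^2}{H}\Big)^n-C.$$

Since $z_u^2\sim2\log(1/\epsilon_0)$ as $\epsilon_0\to0$, a fixed number $n$ of admissible levels guarantees horizon-free gradient error exactly when $\log(1/\epsilon_0)=O(H^{1-1/n})$.

## 4 Policy Optimization with Shrunken Levels

### 4.1 Overall Structure

Theorem 2 gives the following policy step for the Lagrangian of (QuantCP):

1. Estimate the cost distributions $F_s$ under the current policy.
2. Choose the levels $v_j$, or the single level $\Phi(z_u/2)$.
3. Compute $\mu_{v_j}$ and $A_{v_j}$ from (1) and (4).
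4. Follow the reward gradient minus $\lambda\sum_j\alpha_jG_{v_j}$, where $\lambda$ is the Lagrange multiplier.

With exact critics, this direction differs from the true Lagrangian gradient by at most $\lambda$ times (5). The distorted chain does not have to be simulated, because a short trace along on-policy data suffices.

**Proposition 2.** *Under Assumptions 1 and 2, there is $\varrho<1$ such that, for admissible $v$, $\|\ell\|_1\le1$ and every $T\ge1$,*

$$G_v(\ell)=\mathbb E_\pi\sum_t\gamma^t\,\ell(s_t,a_t)A_v(s_t,a_t,s_{t+1})\prod_{i=\max(t-T,0)}^{t-1}\mu_v(s_i,a_i,s_{i+1})+O(H\varrho^T).$$

A window of $O(\log H)$ past transitions therefore preserves the accuracy in (5).

### 4.2 Necessity of Reweighting the States

QCPO uses no such trace. It averages an advantage over the state distribution of $\pi$. Call an integrable advantage $A(s,a,s')$ *forward-looking* if it is unchanged when $s$ is replaced by a state with the same policy, costs and transition law. This covers every function of the action, the cost and the laws of $X(s)$ and $X(s')$. In particular, it covers the advantages of [1] with exact critics, at any levels.

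**Theorem 4.** *There are a two-state problem with deterministic dynamics satisfying Assumptions 1 and 2, and a direction $\ell$, with the following properties. From both initial states,*

$$\partial_\ell q_u=\tfrac18z_u\sqrt{6H}+O(1+z_u^2)\quad\text{for admissible }u.$$

*For every forward-looking $A$, the estimate $\mathbb E_\pi\sum_t\gamma^t\ell(s_t,a_t)A(s_t,a_t,s_{t+1})$ is nonpositive from at least one of the two initial states.*

Thus, for fixed $u>1/2$, every such estimate has error $\Omega(\sqrt H)$ and can miss the sign of the gradient.

## 5 Examples

### 5.1 Gaussian Costs

In the example of Section 1, equation (2) is exact. For $\gamma=0.99$ it gives the following values.

| Target outage probability $\epsilon_0$ | Outage probability at $J_{1-\epsilon_0}$ | Half level $\Phi(z_u/2)$ |
|---|---|---|
| $0.2$ | $0.047$ | $0.663$ |
| $0.1$ | $0.0054$ | $0.739$ |
| $0.01$ | $1.8\times10^{-6}$ | $0.878$ |

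At the half level, the surrogate recovers the fraction $(1+\gamma)/2=0.995$ of the true premium. The experiments of [1] update the multiplier with empirical quantiles, so this bias is compatible with the constraint satisfaction reported there.

### 5.2 Two States with the Same Future

This is the problem of Theorem 4. The states are $0$ and $1$. An action is a pair $(b,y)\in\{0,1\}\times[0,1]$. It costs $b+y$ and leads to state $b$. In both states, $\pi$ chooses $b$ and $y$ independently and uniformly. The direction is $\ell=(2s-1)(2b-1)$, which makes repeating the previous $b$ more likely.

Repetition correlates the costs and raises the upper quantiles. Yet the two states have identical futures. They differ only in the cost that was paid on entering them. The trace in Proposition 2 records this cost, and a forward-looking advantage does not.

## 6 Conclusion

The distorted chain of [1] is a driven process held at full tilt, and it doubles the risk premium. Averaged over shrunken slopes, the same chains give the quantile and its policy gradient with horizon-free error, even for exponentially small outage probabilities. The rate in the number of levels is optimal.

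These results concern exact critics, mixing chains and long horizons, and the constants are not explicit. We have not analyzed critic error or the convergence of the resulting algorithm.

## Appendix A: Proofs

We choose constants in the order $r$, then $\theta_0$ and $\tau_0$, then $c_0$, then $H_0$. The letter $C$ denotes a constant that may change from line to line.

### A.1 The Moment Generating Function

Let $\mathcal B_0$ be the space of bounded measurable complex functions $g$ with $\nu(g)=0$. By Assumption 1, $\|g\|_*=\sum_{t\ge0}\|P^tg\|$ is an equivalent norm on $\mathcal B_0$. Moreover,

$$\|Pg\|_*=\|g\|_*-\|g\|\le\varrho_0\|g\|_*$$

for some $\varrho_0<1$. Fix $\varrho\in(\varrho_0,1)$.

**Lemma 1.** *Every Markov kernel $Q$ sufficiently close to $P$ has an invariant law $\nu_Q$, with $\|Q^tg-\nu_Q(g)\|\le C\varrho^t\|g\|$. Consequently,*

$$\sum_t\gamma^tQ^tg=H\nu_Q(g)+O(\|g\|).$$

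*For two such kernels, $|\nu_Q(g)-\nu_{Q'}(g)|\le C\|Q-Q'\|\,\|g\|$.*

*Proof.* Let $\Pi g=g-\nu(g)$. For $Q$ close to $P$, the map $\Pi Q$ is a $\varrho$-contraction of $\mathcal B_0$. Since $Q1=1$, we have $\Pi Q^t=(\Pi Q)^t\Pi$. So for real $g$ the nested intervals $[\inf Q^tg,\sup Q^tg]$ have length $O(\varrho^t\|g\|)$, which proves the first claims. The last follows from

$$\nu_Q(g)-\nu_{Q'}(g)=\nu_Q\Big((Q-Q')\sum_tQ'^{\,t}\big(g-\nu_{Q'}(g)\big)\Big).\qquad\square$$

We treat perturbations of the cost and of the policy together. Fix real $f$ and $\ell$, at least one of them zero, with $\|f\|\le1$, $\|\ell\|_1\le2$ and $\mathbb E_s\ell=0$ for all $s$. For complex $\zeta$ and $\tau$, define

$$P_{\zeta,\tau}g(s)=\mathbb E_s\big[(1+\tau\ell)e^{\zeta(c+\tau f)}g(s')\big],\qquad Z(\zeta,\tau)=\lim_{n\to\infty}P_{\zeta,\tau}P_{\gamma\zeta,\tau}\cdots P_{\gamma^n\zeta,\tau}1.$$

We omit $\tau$ when it is zero. Thus $Z_s(\zeta)=\mathbb Ee^{\zeta X(s)}$. All estimates are uniform in $f$ and $\ell$.

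**Lemma 2.** *There is $r>0$ such that the following hold for $|\zeta|,|\tau|\le4r$. There are analytic $\Lambda(\zeta,\tau)$ and $h_{\zeta,\tau}$, independent of $\gamma$, with $P_{\zeta,\tau}h_{\zeta,\tau}=e^{\Lambda(\zeta,\tau)}h_{\zeta,\tau}$, $\Lambda(0,\tau)=0$ and $|h_{\zeta,\tau}-1|\le1/2$. The limit $Z$ exists, and*

$$Z_s(\zeta,\tau)=\exp\big(HL(\zeta,\tau)+b_s(\zeta,\tau)\big),\qquad L(\zeta,\tau)=\int_0^1\Lambda(w\zeta,\tau)\frac{dw}w,\tag{6}$$

*where $b_s$ is analytic and $|b_s|\le C|\zeta|$. At $\tau=0$,*

$$\frac{e^{\zeta c(s,a)}Z_{s'}(\gamma\zeta)}{Z_s(\zeta)}=\mu^\zeta(s,a,s')+O(|\zeta|/H),\tag{7}$$

*and $\operatorname{Re}L''(\zeta)\ge\sigma^2/4>0$.*

*Proof.* We suppress $\tau$. On the ball $U=\{g\in\mathcal B_0:\|g\|_*\le1/2\}$, define

$$\chi_\zeta(g)=\log\nu\big(P_\zeta(1+g)\big),\qquad\mathcal T_\zeta(g)=e^{-\chi_\zeta(g)}P_\zeta(1+g)-1.$$

Both maps are analytic for small $\zeta,\tau$. The derivative of $\mathcal T_\zeta$ in $g$ is $P+O(|\zeta|+|\tau|)$. Also $\mathcal T_0(0)=0$ and $\chi_0(0)=0$ for every $\tau$. For small $r$, therefore, $\mathcal T_\zeta$ is a $\varrho$-contraction of $U$ into itself, and both maps are Lipschitz in $(\zeta,g)$.

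The fixed point $g^*_\zeta$ is analytic, being a uniform limit of iterates. Set $h_\zeta=1+g_\zeta^*$ and $\Lambda(\zeta)=\chi_\zeta(g^*_\zeta)$. After decreasing $r$, Cauchy's estimates bound their derivatives on the stated polydisc.

By contraction, $g_\zeta=\lim_n\mathcal T_\zeta\mathcal T_{\gamma\zeta}\cdots\mathcal T_{\gamma^n\zeta}(0)$ exists and is analytic. It and its approximants are $O(|\zeta|)$. Since $g_\zeta=\mathcal T_\zeta(g_{\gamma\zeta})$,

$$\|g_\zeta-g^*_\zeta\|_*\le\varrho\|g_{\gamma\zeta}-g^*_{\gamma\zeta}\|_*+C|\zeta|/H.$$

Iteration gives $\|g_\zeta-g_\zeta^*\|_*\le C|\zeta|/H$. Unwinding the normalizations and using dominated convergence,

$$Z(\zeta)=(1+g_\zeta)\exp\sum_{t\ge0}\chi_{\gamma^t\zeta}(g_{\gamma^{t+1}\zeta}).$$

The $t$-th summand is $\Lambda(\gamma^t\zeta)+O(\gamma^t|\zeta|/H)$. Furthermore,

$$\sum_t\Lambda(\gamma^t\zeta)=H\sum_t(\gamma^t-\gamma^{t+1})\frac{\Lambda(\gamma^t\zeta)}{\gamma^t}=HL(\zeta)+O(|\zeta|^2),$$

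because the second sum is a Riemann sum of mesh $1/H$ for a function with Lipschitz constant $O(|\zeta|^2)$. This proves (6).

The left side of (7) equals

$$e^{\zeta c-\chi_\zeta(g_{\gamma\zeta})}\,\frac{1+g_{\gamma\zeta}(s')}{1+g_\zeta(s)}.$$

Replacing $g_\zeta$ and $g_{\gamma\zeta}$ by $g_\zeta^*$ proves (7).

Finally, differentiate $\mathbb E_s\mu^\zeta=1$ twice at $0$ and integrate against $\nu$. With $\dot h=\partial_\zeta h_\zeta|_{\zeta=0}$, this gives

$$\sigma^2=\int\mathbb E_s\big[(c-\Lambda'(0)+\dot h(s')-\dot h(s))^2\big]\,\nu(ds).$$

If this vanished, the centered costs would telescope almost surely in stationarity. Then $|P_{i\xi}^me^{i\xi\dot h}|=1$ would hold $\nu$-almost everywhere for all $m$ and $\xi$, contradicting Assumption 2 at $\gamma=1$. So $\sigma^2>0$. Since $L''(0)=\sigma^2/2$, decreasing $r$ gives the last claim. $\square$

For real $|\theta|\le r$ and $|\xi|\le2r$, it follows that

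$$\operatorname{Re}L(\theta+i\xi)\le L(\theta)-\sigma^2\xi^2/8.\tag{8}$$

Let $Q_\theta g(s)=\mathbb E_s[\mu^\theta g(s')]$. We take $r$ small enough that Lemma 1 applies to all kernels within $r$ of $Q_\theta$, for $|\theta|\le r$. Write $\nu_\theta$ for the invariant law of $Q_\theta$.

**Lemma 3.** *There are $\theta_0\in(0,r/2]$, $\tau_0\in(0,r]$ and $\kappa>0$ such that, for large $H$,*

$$\|Z(\theta+i\xi,\tau)\|\le e^{HL(\theta)}(2|\xi|/r)^{-\kappa H}$$

*whenever $|\theta|\le2\theta_0$, $|\xi|\ge r$ and $|\tau|\le\tau_0/(1+|\xi|\,\|f\|)$.*

*Proof.* Apply Assumption 2 with threshold $r/2$, and let $1-\eta$ bound the supremum there, with $\eta>0$. Put $\zeta=\theta+i\xi$. Let $T$ be the least multiple of $m$ with $\gamma^T|\xi|<r/2$. For $H\ge2$ we have $T\ge\frac H2\log(2|\xi|/r)$. Write

$$Z(\zeta,\tau)=P_{\zeta,\tau}\cdots P_{\gamma^{T-1}\zeta,\tau}\,Z(\gamma^T\zeta,\tau).$$

Each operator is within $C(\theta_0+\tau_0)$ of the corresponding $P_{i\gamma^t\xi}$. For small $\theta_0,\tau_0$, every block of $m$ operators therefore has norm at most $1-\eta/2$. By (6) and (8), the last factor has norm at most $Ce^{CH(\theta_0+\tau_0)}$. Also $e^{-HL(\theta)}\le e^{CH\theta_0}$. Hence

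$$\|Z(\zeta,\tau)\|\le Ce^{CH(\theta_0+\tau_0)}\,e^{HL(\theta)}\,(2|\xi|/r)^{-\eta H/(4m)}.$$

Since $2|\xi|/r\ge2$, the claim holds with $\kappa=\eta/(8m)$ after decreasing $\theta_0$ and $\tau_0$. $\square$

In particular, for large $H$ the densities $p_s$ exist, are continuously differentiable, and are bounded uniformly in $s$. The distributional Bellman equation then gives $\mathbb E_s\mu_v=1$ and $\mathbb E_sA_v=0$ whenever $p_s(q_v(s))>0$.

### A.2 Saddlepoint Estimates

Say that a function $N$ has *size $K$* if it satisfies two conditions:

- $\psi=Ne^{-HL}$ is analytic and bounded by $K$ on $|\zeta|\le4r$.
- For $|\theta|\le2\theta_0$, we have $\int_{|\xi|\ge2r}|N(\theta+i\xi)|\,d\xi\le KH^{-2}e^{HL(\theta)}$.

Define

$$\mathcal I_\theta N(x)=\frac1{2\pi}\int N(\theta+i\xi)e^{-(\theta+i\xi)x}\,d\xi,\qquad I(\theta)=\theta L'(\theta)-L(\theta).$$

If $N(\zeta)=\int e^{\zeta x}\,\mathsf m(dx)$ for a compactly supported signed measure $\mathsf m$, then $\mathcal I_\theta N$ is the continuous density of $\mathsf m$.

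**Lemma 4.** *Let $N$ have size $K$, and let $|\theta|\le2\theta_0$. At $x=HL'(\theta)$,*

$$\mathcal I_\theta N(x)=\frac{e^{-HI(\theta)}}{\sqrt{2\pi HL''(\theta)}}\big(\psi(\theta)+O(K/H)\big).\tag{9}$$

*For each fixed $R$ and all $|x-HL'(\theta)|\le R$, we have $p_s(x)>0$ for large $H$, and*

$$\frac{\mathcal I_\theta N(x)}{p_s(x)}=\frac{N(\theta)}{Z_s(\theta)}+O_R(K/H).\tag{10}$$

*Proof.* The range $|\xi|\ge2r$ contributes $O(KH^{-2}e^{-HI(\theta)})$. On the remaining range, write

$$L(\theta+i\xi)-L(\theta)-i\xi L'(\theta)=-L''(\theta)\xi^2/2+\rho(\xi),\qquad\rho(\xi)=-iL'''(\theta)\xi^3/6+O(\xi^4).$$

Expand $\psi(\theta+i\xi)$ to first order in $\xi$, and $e^{H\rho}$ to first order in $H\rho$. By (8), the integrand multiplied by $e^{HI(\theta)}$ is

$$e^{-HL''(\theta)\xi^2/2}\Big[\psi(\theta)+i\xi\psi'(\theta)-\tfrac i6H\xi^3L'''(\theta)\psi(\theta)\Big]+O\Big(K(\xi^2+H\xi^4+H^2\xi^6)e^{-\sigma^2H\xi^2/8}\Big).$$

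The odd terms integrate to zero, and the remainder integrates to $O(KH^{-3/2})$. This proves (9).

For (10), put $d=x-HL'(\theta)$ and apply (9) to $Ne^{-\zeta d}$ and to $Z_se^{-\zeta d}$. The latter has size $O_R(1)$ by Lemmas 2 and 3, and its $\psi(\theta)=e^{b_s(\theta)-\theta d}$ is bounded below. Divide the two estimates. $\square$

Since $I'(\theta)=\theta L''(\theta)$, the signed root $\Gamma(\theta)=\operatorname{sgn}(\theta)\sqrt{2I(\theta)}$ is smooth on $[-r,r]$. It has $\Gamma'>0$ and $\Gamma'(0)=\sigma/\sqrt2$. For small $c_0$, every admissible $u$ determines a unique $\theta_u\in[-\theta_0/2,\theta_0/2]$ through $\Gamma(\theta_u)=z_u/\sqrt H$. It satisfies

$$|\theta_u|\asymp\frac{|z_u|}{\sqrt H},\qquad\theta_u=\frac{z_u}\sigma\sqrt{\frac2H}+O(z_u^2/H).\tag{11}$$

**Lemma 5.** *For small $c_0$, all admissible $u$ and all $s$, we have $q_u(s)=HL'(\theta_u)+O(1)$.*

*Proof.* Use the coordinates $x=HL'(\theta)$ and $y=\sqrt H\,\Gamma(\theta)$, and let $\varphi=\Phi'$. By (9), for $|\theta|\le2\theta_0$,

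$$p_s(x)\,dx=\varphi(y)\frac{\sqrt{L''(\theta)}}{\Gamma'(\theta)}\big(e^{b_s(\theta)}+O(1/H)\big)\,dy=\varphi(y)\Big(1+O\Big(\frac{1+|y|}{\sqrt H}\Big)\Big)\,dy.$$

By Chernoff's bound and (6), the masses beyond the two ends of this range are $O(e^{-HI(\pm2\theta_0)})$. Integrate the upper tail if $\theta\ge0$ and the lower tail if $\theta\le0$. This gives a constant $C_1$, independent of $c_0$, such that

$$|F_s(x)-\Phi(y)|\le C_1\varphi(y)/\sqrt H\qquad\text{for }|\theta|\le\theta_0.$$

Choose $c_0$ with $e^{-8C_1\sqrt{c_0}}\ge1/2$, and put $y_\pm=z_u\pm4C_1/\sqrt H$. For large $H$ we have $|y_\pm|\le2\sqrt{c_0H}$, so $\varphi\ge\varphi(y_\pm)/2$ between $z_u$ and $y_\pm$. Thus

$$|\Phi(y_\pm)-u|\ge2C_1\varphi(y_\pm)/\sqrt H.$$

It follows that $F_s<u$ at the point corresponding to $y_-$, and $F_s>u$ at the point corresponding to $y_+$. Both points are $HL'(\theta_u)+O(1)$. $\square$

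**Lemma 6.** *For admissible $v$, uniformly in $(s,a,s')$,*

$$k_v=\theta_v+O(1/H),\qquad\mu_v=\mu^{\theta_v}+O(1/H),\qquad A_v=\frac{\mu^{\theta_v}-1}{\theta_v}+O(1/H).$$

*Here and below, quotients at zero are defined by continuity.*

*Proof.* Fix $(s,a,s')$ and let $Y=c(s,a)+\gamma X(s')$. Its transform is $N_Y(\zeta)=e^{\zeta c}Z_{s'}(\gamma\zeta)$. The quantities $k_v$, $\mu_v$ and $A_v$ are the values at $q_v(s)$ of

$$-p_s'/p_s\ \ (\text{with }s=s_0),\qquad p_Y/p_s,\qquad(F_s-F_Y)/p_s.$$

The three numerators have transforms $\zeta Z_s$, $N_Y$ and $(N_Y-Z_s)/\zeta$. Each has size $O(1)$, by (6), (7) and Lemma 3. Apply (10) using Lemma 5, and then apply (7). $\square$

### A.3 Comparison of the True and Fixed-Level Quantities

Put $D(\zeta)=\partial_\tau\Lambda(\zeta,0)/\zeta$. By Lemma 2 and Cauchy's estimate, $D$ is analytic and uniformly bounded on $|\zeta|\le4r$.

Differentiate the identity

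$$\mathbb E_s\Big[(1+\tau\ell)\,e^{\theta(c+\tau f)-\Lambda(\theta,\tau)}\,\frac{h_{\theta,\tau}(s')}{h_{\theta,\tau}(s)}\Big]=1$$

at $\tau=0$, and integrate against $\nu_\theta$. The terms containing $\partial_\tau\log h$ cancel by invariance. Since $\mathbb E_s\ell=0$, we obtain

$$D(\theta)=\int\mathbb E_s\Big[\mu^\theta f+\ell\,\frac{\mu^\theta-1}\theta\Big]\,\nu_\theta(ds).\tag{12}$$

**Proposition 3.** *Let $(E_u,\tilde E_v)$ denote $(W_u(f),\tilde W_v(f))$ in the cost case $\ell=0$, and $(\partial_\ell q_u,G_v(\ell))$ in the policy case $f=0$. For admissible $u$ and $v$,*

$$E_u=H\int_0^1D(w\theta_u)\,dw+O(1),\qquad\tilde E_v=HD(\theta_v)+O(1).$$

*Proof.* We have $\tilde E_v=\sum_t\gamma^t\tilde P_v^{\,t}g(s_0)$, where $g(s)=\mathbb E_s[\mu_vf+\ell A_v]$. By Lemma 6, $\|\tilde P_v-Q_{\theta_v}\|=O(1/H)$, and $g$ is within $O(1/H)$ of the integrand in (12). Lemma 1 now gives the second formula.

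For the first, let $N(\zeta)=\partial_\tau Z_{s_0}(\zeta,0)/\zeta$. On $|\zeta|\le4r$, equation (6) gives

$$\frac{N(\zeta)}{Z_{s_0}(\zeta)}=H\int_0^1D(w\zeta)\,dw+O(1).\tag{13}$$

For $|\xi|\ge2r$, apply Cauchy's estimate on the circle $|\tau|=\tau_0/(1+|\xi|)$ together with Lemma 3. The resulting factor $1+|\xi|$ is absorbed by $1/|\zeta|$. Hence $N$ has size $O(H)$. By (10), Lemma 5 and (13), it remains to show that

$$E_u=\mathcal I_{\theta_u}N(q_u)/p_{s_0}(q_u).\tag{14}$$

In the cost case, let $X_f=\sum_t\gamma^tf(s_t,a_t,s_{t+1})$. Then $N(\zeta)=\mathbb E[X_fe^{\zeta X(s_0)}]$ is the transform of the signed measure $\mathbb E[X_f;\,X(s_0)\in dx]$. So (14) is the definition of $W_u(f)$.

In the policy case, fix $\gamma$ and let $F^\tau$ be the distribution function of $X(s_0)$ under $\pi_\tau$. The function $F^0-F^\tau$ has transform $(Z_{s_0}(\zeta,\tau)-Z_{s_0}(\zeta,0))/\zeta$, where $Z$ is formed with $\ell_\tau$.

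For any fixed $\ell$, this expression is analytic in $|\tau|\le\tau_0$. By Lemmas 2 and 3, it has an integrable majorant on the line $\operatorname{Re}\zeta=\theta_u$, uniformly over $\|\ell\|_1\le2$. Cauchy's estimate therefore shows that it equals $\tau N[\ell_\tau]+O_\gamma(\tau^2)$ in $L^1$ on that line.

The map $\ell\mapsto N[\ell]$ is linear, being the limit of the derivatives of the finite products defining $Z$. By the same majorant, it is bounded from $\|\cdot\|_1$ to $L^1$. Since $\|\ell_\tau-\ell\|_1\to0$,

$$F^\tau(x)=F^0(x)-\tau\,\mathcal I_{\theta_u}N(x)+o(\tau)$$

locally uniformly in $x$. The function $\mathcal I_{\theta_u}N$ is continuous, and $F^0$ is continuously differentiable with $p_{s_0}(q_u)>0$. Solving $F^\tau(x)=u$ proves that $\partial_\ell q_u$ exists and satisfies (14). $\square$

By scaling, Proposition 3 applies to $f=c$. In that case $\Lambda(\zeta,\tau)=\Lambda((1+\tau)\zeta)$, so $D=\Lambda'$.

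### A.4 Proof of Theorem 1

The claim about $\mu_u$ follows from Lemma 6, because $\mu^\theta$ is Lipschitz in $\theta$. By Lemma 5, Proposition 3 and (6),

$$q_u=H\frac{\Lambda(\theta_u)}{\theta_u}+O(1),\qquad J_u=H\Lambda'(\theta_u)+O(1),\qquad\bar q=H\Lambda'(0)+O(1).$$

Replacing $\theta_u$ by $k_u$ changes these expressions by $O(1)$, which proves (3). Taylor expansion gives

$$q_u-\bar q=\tfrac12H\sigma^2\theta_u+O(1+H\theta_u^2),\qquad J_u-\bar q=H\sigma^2\theta_u+O(1+H\theta_u^2).$$

Together with (11), this proves the claims about $q_u$ and $J_u$.

For $\hat J_u$, let $\delta=c+\gamma q_u(s')-q_u(s)$ and $\mathrm{res}(s)=\mathbb E_s[\mu_u\delta]$. Since $\mathbb E_s\mu_u=1$, telescoping gives

$$J_u=q_u+\sum_t\gamma^t\tilde P_u^{\,t}\,\mathrm{res}(s_0),\qquad\hat J_u=q_u+\sum_t\gamma^tP^t\,\mathrm{res}(s_0).$$

Put $\varepsilon=|\theta_u|+1/H$. Lemma 5 gives $\delta=O(1)$, and Lemma 6 gives $\mu_u=1+O(\varepsilon)$.

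With $Y$ as in Lemma 6, we have $F_Y(q_u(s)+\delta)=u$. By the mean value theorem,

$$A_u=\delta\,\frac{p_Y(q_u(s)+d)}{p_s(q_u(s))}\qquad\text{for some }|d|\le|\delta|.$$

Applying (10) to $N_Ye^{-\zeta d}$ shows that $A_u=\delta+O(\varepsilon)$. Since $\mathbb E_sA_u=0$, we get $\mathrm{res}(s)=\mathbb E_s[\mu_u\delta-A_u]=O(\varepsilon)$.

Finally, $\|\tilde P_u-P\|=O(\varepsilon)$. Lemma 1 therefore gives $J_u-\hat J_u=O(1+H\varepsilon^2)=O(1+z_u^2)$. $\square$

### A.5 Proofs of Theorem 2 and Corollary 1

The density $p_{s_0}$ is positive on the range of admissible quantiles, so $k_v$ is continuous in $v$. By Lemma 6, for large $H$ it is negative at the lowest admissible level and positive at the highest. Its range thus contains $0$ and $k_u$, and hence every $w_jk_u$.

For any levels with $k_{v_j}=w_jk_u$, Lemma 6 gives $\theta_{v_j}=w_j\theta_u+O(1/H)$. The weights $\alpha_j$ are positive and sum to one. By Proposition 3, each of the three errors is therefore

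$$H\Big[\int_0^1D(w\theta_u)\,dw-\sum_j\alpha_jD(w_j\theta_u)\Big]+O(1).$$

The quadrature is exact for polynomials of degree less than $2n$. The $i$-th Taylor coefficient of $D$ is $O((4r)^{-i})$, and $|\theta_u|\le r$. So the bracket is $O((|\theta_u|/4r)^{2n})$, uniformly in $n$. By (11), we may decrease $c_0$ so that $(\theta_u/4r)^2\le z_u^2/(2c_0H)$. This proves (5). For admissible $u$, the second term of (5) is at most $H2^{-n}$.

For the corollary, (11) gives $\theta_v=\theta_u/2+O(z_u^2/H)$. Also $\int_0^1D(w\theta_u)\,dw=D(\theta_u/2)+O(\theta_u^2)$. Apply Proposition 3. $\square$

### A.6 Proof of Theorem 3

Take one state, let $a$ be uniform on $[0,1]$, and let $c=a$. Both assumptions hold, and $\mu^\theta=\theta e^{\theta a}/(e^\theta-1)$.

Put $\Delta=1/(2n+2)$ and $y_j=e^{\Delta\theta_{v_j}}$, and expand

$$(y-1)\prod_{j=1}^n(y-y_j)^2=\sum_{i=0}^{2n+1}\beta_iy^i.$$

The coefficients are bounded by a constant $B_n$. Define $\ell(a)=\beta_i/B_n$ on $[i\Delta,(i+1)\Delta)$. Then $\|\ell\|\le1$. Also $\mathbb E\ell=0$, because the polynomial vanishes at $y=1$. By (12),

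$$D(\theta)=\frac{(e^{\Delta\theta}-1)^2}{B_n\,\theta(e^\theta-1)}\prod_{j=1}^n\big(e^{\Delta\theta}-y_j\big)^2.$$

Thus $D(\theta_{v_j})=0$ for every $j$, and Proposition 3 gives $\sum_j\alpha_jG_{v_j}(\ell)=O(1)$.

On the other hand, $D(\theta)\ge c_n'\prod_j(\theta-\theta_{v_j})^2$ for $|\theta|\le r$, with $c_n'>0$. A monic polynomial of degree $n$ has squared $L^2[0,1]$ norm at least some $c_n''>0$, namely its squared distance from the polynomials of lower degree. Therefore

$$\int_0^1D(w\theta_u)\,dw\ge c_n'c_n''\,\theta_u^{2n}.$$

Proposition 3 and (11) complete the proof. $\square$

### A.7 Proof of Proposition 2

Multiplying by the weights $\mu_v$ changes $P$ into $\tilde P_v$ over the corresponding steps. For $t\le T$, the expected $t$-th term is thus $\gamma^t\tilde P_v^{\,t}g_v(s_0)$, as in (4). For $t>T$, it is $\gamma^tP^{t-T}\tilde P_v^{\,T}g_v(s_0)$.

By Lemma 6, $g_v$ is bounded. By Lemma 1, both $P^{t-T}\tilde P_v^{\,T}g_v$ and $\tilde P_v^{\,t}g_v$ are within $C\varrho^T$ of the constant $\nu_{\tilde P_v}(g_v)$. Summing over $t$ gives the claim. $\square$

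### A.8 Proof of Theorem 4

Use the problem of Section 5.2. The chain mixes in one step, and the independent uniform term $y$ gives Assumption 2 with $m=1$. Here $\sigma^2=\frac14+\frac1{12}=\frac13$ and $h_\theta=1$.

Under the driven process, the successive choices $b$ are independent, with $\mathbb E(2b-1)=\tanh(\theta/2)$. The state is the previous choice. Hence (12) gives

$$D(\theta)=\frac{\tanh^2(\theta/2)}\theta=\frac\theta4+O(\theta^3).$$

By (11), $\theta_u=z_u\sqrt{6/H}+O(z_u^2/H)$. Proposition 3 then gives, from either initial state,

$$\partial_\ell q_u=\tfrac18H\theta_u+O(1+z_u^2)=\tfrac18z_u\sqrt{6H}+O(1+z_u^2).$$

The two states have the same policy, costs and transitions, so a forward-looking $A$ does not depend on $s$. Thus $\mathbb E_s[\ell A]=(2s-1)K$ for a number $K$ that does not depend on $s$. Since $\mathbb E(2s_t-1)=0$ for all $t\ge1$,

$$\mathbb E_\pi\sum_t\gamma^t\ell(s_t,a_t)A(s_t,a_t,s_{t+1})=(2s_0-1)K.$$

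This is nonpositive for at least one $s_0\in\{0,1\}$. $\square$
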